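# Towards the Limits of Multi-Round Reasoning with Faulty Tokens: Capacity, Horizon and Intervention

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model with a finite context window must keep rewriting its working memory, and every rewritten token can be wrong. Existing analyses suggest that such errors accumulate unless someone intervenes, but they do not determine how much can be remembered or for how long. We solve this problem for a window of $k$ tokens over a vocabulary of size $q\ge5$, when each token is wrong with conditional probability at most $\varepsilon<1/2$ and the faults are otherwise arbitrary.

We identify an explicit function $E(\rho)$, positive for all $\rho$ below the Shannon capacity of one faulty token. For every Turing machine and every $\eta<E(\rho)$, one fixed softmax Transformer simulates the machine on $\rho k$ bits of tape for $2^{\eta k}$ tokens. It has constant slowdown and exponentially small failure probability, and it receives no outside help. It uses $O(\log k)$-bit arithmetic, positional features and an encoded prompt. Conversely, no next-token rule of any architecture retains $\rho k$ bits for that long under all such faults if $\eta>E(\rho)$.

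We also determine the exact exponent when a periodic set of tokens is guaranteed to be correct. As the density of these hints tends to zero, their benefit to the exponent persists precisely below a critical memory load.

## 1 Introduction

People complete long calculations without being accurate at every stroke of the pen. They reread their work, cross out mistakes and continue. Chain-of-Thought (Wei et al., 2022) and self-refinement (Madaan et al., 2023) aim to give language models the same ability. A model with a finite context window faces an additional obstacle. The problem statement and the early steps eventually leave the window, so its work can only be checked against copies that it produced itself.

Xu et al. (2025) studied this setting through approximability, learnability and generalization. They argued that a finite-window Transformer can follow a Turing machine over many rounds. They also derived an upper bound on cumulative error that diverges with the number of rounds, and showed that hints reduce this bound (their Theorems 6.3 and 6.4). A diverging upper bound, however, does not decide what is possible. Three questions remain: (1) how much working memory an imperfect model can sustain in its window, (2) how long it can compute without intervention, and (3) how much an intervention is worth.

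We answer these questions, to first order in the window size $k$, in a fault model with a single assumption. Whatever has happened so far, the next token is the intended one with probability at least $1-\varepsilon$. We take $\varepsilon<1/2$ and a vocabulary of $q\ge5$ tokens.

We first treat approximability. We describe a reasoning trace that advances a machine by one step per letter and refreshes its tape with almost no redundancy. A fixed causal Transformer can extend and verify this trace, even when the trace is presented as a history of deletions and insertions.

We then treat reliability. Each round of generation is interpreted as an edit to a draft of the trace. The main difficulty is that a round must convey new information and repair old mistakes with the same tokens, since reserving a fixed share for repair would lose in the exponent. Our code does both at once. A matching converse shows that the trade-off between $\rho k$ bits of memory and a horizon of $2^{\eta k}$ tokens has boundary $\eta=E(\rho)$, where $E$ is given in (1) below. Its endpoints are

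$$
\rho=\log_2 q-H_2(\varepsilon)-\varepsilon\log_2(q-1)\quad(\eta\to0),
\qquad
2^{\eta k}=\big(4\varepsilon(1-\varepsilon)\big)^{-k/2}\quad(\rho\to0),
$$

where $H_2$ is the binary entropy.

Finally, we model an intervention as a position at which the intended token is guaranteed to appear, and we compute the trade-off again.

**Contributions.** Under the assumptions above, we prove the following.

- A fixed Transformer with logarithmic precision computes reliably, with constant slowdown, everywhere below the curve $E$ (Theorem 5.2).
- Above the curve, no finite-window rule can even retain its input under all admissible faults (Theorem 5.3).
- We find the corresponding curve for periodic hints, and the critical load below which arbitrarily sparse hints improve the exponent by a fixed amount (Theorem 6.1).

Section 2 reviews earlier work and Section 3 defines the model. Sections 4, 5 and 6 treat approximability, reliability and intervention. Section 7 concludes. Complete proofs are in the appendices.

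## 2 Related Works

### 2.1 Theory of Multi-Round Generation

**Simulating Turing Machines.** Transformers with intermediate tokens can simulate Turing machines (Pérez et al., 2021; Merrill and Sabharwal, 2024). Li and Wang (2025a) obtain a window proportional to the space $S$ at constant bit-size, and Li and Wang (2025b) reduce the slowdown to $O(S^c)$ for any $c>0$. Li et al. (2026) remove positional encodings. Yang et al. (2025) reach constant slowdown with an external erasing mechanism. These simulations assume that every token is emitted correctly. Ours tolerates a constant fault rate with an optimal window, although it uses more precision than the constant bit-size constructions.

**Error Accumulation.** Compounding error is classical in imitation learning (Ross and Bagnell, 2010). For language models it is studied by Xu et al. (2025) and Majumdar (2026), both of whom also consider interventions. Cundy and Ermon (2024) train models to use a backspace token. We optimize over all ways of organizing the generated text.

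### 2.2 Reliable Computation and Communication

**Faulty Components.** Reliable computation and storage from unreliable parts go back to von Neumann (1956), Taylor (1968) and Gács (1986). Recovery by backtracking along a tree appears in Feige et al. (1994) and Schulman (1996), and in the rubber method of Ahlswede et al. (2006). Our measure of progress, the correct length minus the incorrect length, comes from this tradition.

**Coding with Feedback.** A model sees its own faults, so it resembles a transmitter with noiseless feedback. The two pieces of $E$ are forms of the sphere-packing and straight-line bounds (Berlekamp, 1964; Shannon et al., 1967), and our converse adapts those arguments. Multiplicative reweighting of candidate messages goes back to Horstein (1963) and Zigangirov (1970). Zong (2026) characterizes the fixed-length feedback exponent of discrete memoryless channels.

The closest streaming construction is that of Sahai (2008). It attains his optimal delay exponent when given an error-free side channel of any positive rate. On a generic channel it instead pays for a separate stream of control symbols. Our use of hints follows his side-channel idea.

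In these communication problems the transmitter keeps a perfect copy of its message. Here it must recover the message from the last $k$ faulty outputs at every step, compute on it, and do so within one forward pass of a fixed network.

## 3 Preliminary

Logarithms are in base 2. Throughout, $\Sigma=\{0,\dots,q-1\}$ with $q\ge5$, and $0<\varepsilon<1/2$.

**Limited Context Window.** A *generator* is a sequence of maps $F_t:\Sigma^k\to\Sigma$. It starts from a prompt $W_0=(Y_{1-k},\dots,Y_0)$. The window at time $t$ is $W_t=(Y_{t-k+1},\dots,Y_t)$, and the *intended token* at time $t$ is $F_t(W_{t-1})$.

**Definition 3.1 (Faulty run).** A process $(Y_t)_{t\ge1}$ is an *$\varepsilon$-faulty run* if, conditionally on every history, $Y_t$ equals the intended token with probability at least $1-\varepsilon$.

This includes sampling from any model that gives the intended token probability at least $1-\varepsilon$ in every context. Faults may depend on the input and on the entire past.

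**Machines.** A machine $M$ is a deterministic Turing machine with a fixed number of heads on a circular tape of $S$ bits. In one step it reads the scanned bits, changes state, writes under one head and moves each head by at most one cell. Its input $x\in\{0,1\}^S$ is the initial tape, and halted configurations repeat. We call $M$ *lossless* if different inputs never lead to a common configuration. A machine that halts immediately is lossless.

**Definition 3.2 (Reliable simulation).** A generator *simulates* $M$ with space $S$, horizon $T$, speed $v>0$ and error $\delta$ if there are a prompt map $x\mapsto W_0$ and readouts $\mathrm{Dec}_t$ with the following property. For every $x$ and every $\varepsilon$-faulty run, with probability at least $1-\delta$, for all $t\le T$ the value $\mathrm{Dec}_t(W_t)$ is the configuration of $M$ on $x$ at some step $m\ge vt-k$.

**Transformers.** We use causal multi-head softmax attention, residual connections and gated feed-forward layers $x\mapsto A_3(\mathrm{ReLU}(A_1x)\odot A_2x)$ with affine $A_i$. There is no layer normalization. Attention scores are multiplied by $\log k$, as in Chiang and Cholak (2022).

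The input at window position $i$ consists of the numbers $i$ and $k$, a one-hot encoding of the token, and a one-hot encoding of its time index modulo a constant. The output is the argmax of a linear readout at position $k$. Only the window is read, and no activations are carried between steps. A *fixed* Transformer has architecture and weights independent of $k$ and $x$.

**Exponents.** Define

$$
C(\tau)=(1-\tau)\log\big(q(1-\tau)\big)+\tau\log\frac{q\tau}{q-1},
\qquad
D(\tau)=\tau\log\frac{\tau}{\varepsilon}+(1-\tau)\log\frac{1-\tau}{1-\varepsilon}.
$$

Here $C(\tau)$ is the capacity of the $q$-ary symmetric channel with error rate $\tau$. It decreases from $\log q$ to $0$ on $[0,1-1/q]$. For $s\ge0$, the strictly convex function $D+sC$ has a unique minimizer $\tau_s$, given by

$$
\Big(\frac{\tau_s}{1-\tau_s}\Big)^{1+s}=(q-1)^s\frac{\varepsilon}{1-\varepsilon}.
$$

As $s$ grows, $\tau_s$ increases from $\varepsilon$ towards $1-1/q$. Put

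$$
E_0(s)=D(\tau_s)+sC(\tau_s),\qquad A=D(1/2)=-\log\big(2\sqrt{\varepsilon(1-\varepsilon)}\big).
$$

The function $E_0$ is continuous and strictly increasing, starts at $0$, and eventually exceeds $A$. Let $s_*$ solve $E_0(s_*)=A$, and let $\rho_*=C(\tau_{s_*})$. The *horizon exponent* is

$$
E(\rho)=
\begin{cases}
A-s_*\rho, & 0<\rho\le\rho_*,\\[2pt]
D(\tau),\ \text{ where } C(\tau)=\rho,\ \tau\in(\varepsilon,\tau_{s_*}], & \rho_*\le\rho<C(\varepsilon).
\end{cases}
\tag{1}
$$

In both cases $E(\rho)=E_0(s)-s\rho>0$ for some $s\in(0,s_*]$.

## 4 Approximability

### 4.1 Transformers Can Compute on an Edited Draft

We describe forward passes in a small language in the style of RASP (Weiss et al., 2021).

**Definition 4.1 (Tally program).** A *column* assigns a rational number to each position of a string. The initial columns are the indicators of the input symbols and the constant $S$. A *tally program* creates finitely many further columns by two kinds of operation.

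- *Pointwise:* a rational polynomial of earlier columns, or the indicator that an earlier column is positive.
- *Tally:* the column $i\mapsto\sum_{j\le i}v(j)\,\mathbf 1[P(i,j)=0]$. Here $v$ is an earlier column, and $P$ is a rational polynomial in the earlier columns at $i$ and at $j$.

Tallies provide positions, prefix sums, and the value of a column at a computed earlier position. Pointwise operations provide comparisons and arbitrary finite tables.

**Lemma 4.2.** *Fix a rational $\rho>0$ and a tally program on the tokens of the window and their time indices modulo a constant. Suppose that its last column takes values in a fixed finite set. Then a fixed Transformer outputs the value of this column at position $k$, with $S=\lfloor\rho k\rfloor$, for all large $k$. Precision $O(\log k)$ suffices.*

A *draft* is a string over a finite alphabet, whose elements we call *letters*. An *edit* deletes some letters from the end of a draft and then appends others. Deletions from an empty draft are ignored.

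**Lemma 4.3.** *Suppose that a tally program assigns an edit of bounded size to every position. Then any tally program on the draft that these edits produce from the empty draft can be evaluated by a tally program on the original string.*

Thus a model can retract earlier work although generation only appends tokens. The proofs are in Appendices A and B.

### 4.2 A Trace That Fits in the Window

**Lemma 4.4.** *Fix $M$ and $\rho>0$. For integers $B\ge2$ and $S>B+1$, put $L=\lceil S/(B-1)\rceil$. The computation on $x$ has a trace $z_1z_2\cdots$ over an alphabet of size $2^{B+O(\log B)}$, independent of $S$, with the following properties.*

1. *The trace begins with a waiting phase of between $2S/\rho$ and $O(S)$ letters, in which $M$ takes no step. Each later letter advances $M$ by one step.*
2. *Any $L$ or more consecutive letters ending at $z_m$ determine the configuration at that point. The letter $z_m$ contains the state.*
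3. *For each fixed $n$, a tally program computes $z_{m+1},\dots,z_{m+n}$ from any such string of letters.*

For large $B$, these $L$ letters occupy only $(1+o(1))S$ bits. The proof is in Appendix C.

## 5 Reliability

### 5.1 One Round of Revision

Fix an infinite target string $z$. For a draft, let $c$ be the length of its longest common prefix with $z$, and let $g$ be the number of its remaining letters. Its *debt* is $Z=g-c$. A *round* consists of $n$ tokens, where $n$ is a large constant.

**Lemma 5.1 (Revision code).** *Let $0<s\le s_*$ and $\delta>0$. For all large $n$, and an alphabet of $Q=2^{\lceil\sqrt n\rceil}$ letters, there exist:*

- *a map from $\Sigma^n$ to edits that delete at most $n$ letters and append at most $n$ letters;*
- *an encoder that chooses each intended token from $\min(g,n)$, the letters $z_{c+1},\dots,z_{c+n}$, and the tokens already emitted in the round;*
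- *a number $\lambda=(s+o(1))\log Q$, as $n\to\infty$.*

*For every target, every initial draft and every $\varepsilon$-faulty execution of the round, the debt $Z'$ after the edit satisfies*

$$
\mathbb E\,2^{\lambda(Z'-Z)}\le2^{-n(E_0(s)-\delta)}.
\tag{2}
$$

The code gives each token two jobs. It moves a walker in a tree of possible edits, and it reweights the candidates for the next letter. A potential that is essentially the maximum of the two remaining workloads shows that these jobs can share tokens with no loss in the exponent. The proof is in Appendix D.

### 5.2 Exponentially Long Reasoning without Intervention

**Theorem 5.2 (Achievability).** *Let $q\ge5$ and $0<\varepsilon<1/2$. Let $0<\rho<C(\varepsilon)$ be rational, and let $0<\eta<E(\rho)$. For every machine $M$ there is a fixed Transformer that, for all large $k$, simulates $M$ with space $\lfloor\rho k\rfloor$, horizon $\lfloor2^{\eta k}\rfloor$, constant speed and error $2^{-\Omega(k)}$.*

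*It uses precision $O(\log k)$, and a second linear readout gives the state of the decoded configuration. The prompt is an encoding of $x$ that involves no step of $M$.*

The Transformer reconstructs the recent part of the draft and checks it against the rule of Lemma 4.4. This supplies the inputs required by the encoder. Inequality (2) then makes it very likely that enough correct letters are written before the old ones leave the window. The proof is in Appendix E.

### 5.3 No Generator Does Better

**Theorem 5.3 (Converse).** *Let $q\ge5$ and $0<\varepsilon<1/2$. Suppose that a generator with window $k$ simulates a lossless machine with space $\lfloor\rho k\rfloor$, horizon $T$ and error at most $1/3$.*

1. *If $0<\rho<C(\varepsilon)$, then $T\le2^{(E(\rho)+o(1))k}$.*
2. *If $\rho>C(\varepsilon)$, then $T<k$ for all large $k$.*

The generator and readouts may have unlimited complexity and may depend arbitrarily on time. The proof is in Appendix F.

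Errors therefore do prevail eventually, as Xu et al. (2025) anticipated, but the best possible time scale is exponential in the window. For example, at $\varepsilon=0.1$ the optimal horizon grows by a factor approaching $5/3$ per additional window token as $\rho\to0$.

## 6 Intervention

Fix a periodic set of times with density $\zeta\in(0,1)$. In a run *with hints*, the token at each of these times always equals the intended token. Other times obey Definition 3.1.

Put $C_\zeta(\tau)=\zeta\log q+(1-\zeta)C(\tau)$. For $\zeta\log q<\rho<C_\zeta(\varepsilon)$, define

$$
E_\zeta(\rho)=(1-\zeta)D(\tau),\qquad\text{where } C_\zeta(\tau)=\rho,\quad\tau\in(\varepsilon,1-1/q).
$$

**Theorem 6.1 (Value of hints).** *Let $q\ge5$ and $0<\varepsilon<1/2$, and consider runs with periodic hints of density $\zeta$.*

1. *For $\zeta\log q<\rho<C_\zeta(\varepsilon)$, Theorems 5.2 and 5.3(1) hold with $E_\zeta$ in place of $E$.*
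2. *For rational $0<\rho<\zeta\log q$, the conclusion of Theorem 5.2 holds for every $\eta>0$.*
3. *For $\rho>C_\zeta(\varepsilon)$, the conclusion of Theorem 5.3(2) holds.*

*For each fixed $\rho\in(0,C(\varepsilon))$, the limit $\lim_{\zeta\to0}E_\zeta(\rho)$ equals $E(\rho)$ if $\rho\ge\rho_*$, and is strictly larger if $\rho<\rho_*$.*

The two regimes reflect different causes of failure. At high load, a noisy stretch carries too little information to hold the tape, and sparse hints add almost none. At low load, the limiting event includes a long stalemate between two competing versions of the tape, which a few trusted tokens can resolve. The proof is in Appendix G.

## 7 Conclusion

**Findings.** For $q\ge5$ and per-token fault probability at most $\varepsilon<1/2$, a context window obeys an exact first-order trade-off between memory and the logarithm of the horizon. A fixed Transformer attains it while computing at constant speed. Periodic hints change the trade-off by an explicit amount.

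**Practical Insights.** In this model, a longer horizon does not require higher per-token accuracy. A window of $O(S+\log T)$ tokens suffices at constant accuracy, provided the model can check and retract its work. The accuracy must hold in contexts that already contain mistakes, which argues for including such contexts in training. Sparse verification improves the exponent most when the window is lightly loaded.

**Limitations.** We do not show that training finds these weights, and small average loss does not imply Definition 3.1. The converse concerns retaining state under the worst admissible faults. A particular noise law, or a task that needs less state, may allow more. Vocabularies with $q\le4$ are not covered.

## A Proof of Lemma 4.2

**The parameter $S$.** Write $\rho=a/m$ with integers $a,m$. Run $m$ copies of the program, with $S$ replaced by $(ak-r)/m$ for $r=0,\dots,m-1$. At position $k$, the tallies $\sum_{j\le k}\mathbf 1[k=m(j-1)+r']$, for $1\le r'\le m$, determine $k\bmod m$ and hence the correct copy. All columns of all copies have magnitude $k^{O(1)}$ and a common denominator $d$ independent of $k$.

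**An exact network.** First let each head average uniformly over its highest-scoring positions. Feed-forward layers implement pointwise operations through

$$
xy=\mathrm{ReLU}(x)y-\mathrm{ReLU}(-x)y,\qquad
\mathbf 1[x>0]=\mathrm{ReLU}(dx)-\mathrm{ReLU}(dx-1)\quad(x\in\mathbb Z/d).
$$

A polynomial in quantities stored at $i$ and $j$ is an inner product of vectors of monomials, so it can serve as an attention score.

For a tally, scale $P$ to be integer-valued and use three heads in succession.

1. The score $-j$ retrieves the columns at position $1$.
2. The score $-\mathbf 1[j\ne1]P(i,j)^2$ selects $\mathcal J=\{1\}\cup\{j\le i:P(i,j)=0\}$. This head returns the mean $\bar v$ of $v$ on $\mathcal J$, and the mean $y=1/|\mathcal J|$ of $\mathbf 1[j=1]$.
3. The score $-k^2(jy-1)^2$ has the unique maximizer $j=|\mathcal J|\le i$. This head returns that index.

The tally equals $|\mathcal J|\bar v-v(1)\mathbf 1[P(i,1)\ne0]$. In each head, every non-maximal score is at least $1$ below the maximum. The final readout uses the indicators of the possible output values.

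**Softmax and rounding.** Multiply the query weights by a constant $\Lambda$. On exact inputs, softmax with the factor $\log k$ is within $2k^{1-\Lambda}$ in $\ell_1$ of the uniform distribution on the maximizers.

Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, and all exact activations have magnitude $k^{O(1)}$. Once $\Lambda\log k\le k$, a sublayer therefore turns an input error $e\le1$ into an error at most $k^{c}(e+k^{-\Lambda})$, where $c$ is independent of $\Lambda$. The same bound absorbs rounding to a sufficiently large multiple of $\log k$ bits.

The depth is constant, so the final error is at most $k^{c'-\Lambda}$ with $c'$ independent of $\Lambda$. Taking $\Lambda>c'$ preserves the argmax for all large $k$. ∎

## B Proof of Lemma 4.3

Split each position into a constant number of slots, each of which appends one letter, deletes one letter or does nothing. A program on slots can be simulated by keeping one copy of each column per slot. A tally over slots is a sum of constantly many tallies over positions, minus pointwise terms for the later slots of the current position. We may therefore assume one operation per position.

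Let $H(i)$ be the number of appends minus the number of deletions up to $i$. Given a column $a$, we can retrieve the last append $j\le i$ with $H(j)=a(i)$, or detect that none exists. To do so, tally at each $j$ the number of appends $l\le j$ with $H(l)=H(j)$, and call it the rank of $j$. Tally at $i$ the number of appends with $H(j)=a(i)$. Then select the unique append with this value of $H$ and this rank.

The last letter of the draft at $i$ comes from the last append with $H(j)=H(i)$. A deletion at $i$ removes the last append with $H(j)=H(i)+1$. If the respective append does not exist, the draft is empty or the deletion is ignored.

We now proceed by induction over the columns of the program on drafts. At each append, we maintain the values of these columns at the last position of the draft just created. Pointwise operations are immediate.

For a tally, let each effective deletion retrieve the columns of the append that it removes. Give appends sign $+1$, effective deletions sign $-1$, and other positions sign $0$. In

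$$
\sum_{j\le i}\mathrm{sign}(j)\,v(j)\,\mathbf 1[P(i,j)=0],
$$

every removed letter cancels against its deletion. What remains is the tally over the current draft. Finally, retrieve the columns of the last letter. ∎

## C Proof of Lemma 4.4

**Addresses.** Add a stationary head at cell $0$. Let an integer address $a$ refer to cell $a\bmod S$. After step $m$, call the addresses in $(Bm-S,Bm]$ *live*. Each cell has exactly one live address $a$, and its *offset* is $Bm-a\in[0,S)$.

Let $P^i_m$ and $o^i_m$ be the live address and offset of head $i$, and let $\mu^i_m\in\{-1,0,1\}$ be its move at step $m$. Then

$$
o^i_m=o^i_{m-1}+B-\mu^i_m-Sw^i_m,\qquad
P^i_m=P^i_{m-1}+\mu^i_m+Sw^i_m,
$$

for a *wrap flag* $w^i_m\in\{0,1\}$. After a wrap, $o^i_m\le B$. Without a wrap the offset grows by at least $B-1$. Hence every head wraps at least once in any $L$ consecutive steps.

**Waiting.** Keep $M$ idle until the stationary head has wrapped $\lceil2B/\rho\rceil+1$ times, counting these wraps in the state. This takes between $2S/\rho$ and $O(S)$ steps, which gives property 1.

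**Letters.** The letter $z_m$ records:

- the state after step $m$;
- the writing head $\iota_m$ and the change $\Delta_m\in\{-1,0,1\}$ of the bit at address $P^{\iota_m}_{m-1}$;
- all moves and wrap flags, and $o^i_m$ for each head that wraps;
- the bits at addresses $B(m-1)+1,\dots,Bm$ after step $m$.

There are $2^{B+O(\log B)}$ possible letters.

**Reading.** Consider at least $L$ consecutive letters ending at $z_m$. Let $\Pi^i_l$ be the sum of $\mu^i+Sw^i$ over these letters up to index $l$. The last wrap $l$ of head $i$ is the unique wrapping position whose prefix count of wraps equals the current count. A tally retrieves it and gives

$$
o^i_m=o^i_l+B(m-l)-(\Pi^i_m-\Pi^i_l).
$$

To read the bit at offset $o$, first retrieve its recorded value from the letter $l$ with $0\le o-B(m-l)<B$. This letter is among the last $L$. Then add

$$
\sum_i\sum_{l\le m}\Delta_l\,\mathbf 1[\iota_l=i]\;
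\mathbf 1\big[o-o^i_m-\Pi^i_m+\Pi^i_{l-1}=0\big].
$$

The last indicator says that $P^i_{l-1}=Bm-o$. This address became live at the step that recorded it and has stayed live since. The sum therefore contains exactly the subsequent changes to the cell.

Only differences of indices occur, so these are tally operations on the given letters. The stationary head has offset $Bm\bmod S$, which converts offsets to cells. This proves property 2.

The next $n$ letters depend on constantly many cells. Their offsets at time $m$ are obtained by additions and comparisons with $S$. Read these cells and simulate $n$ steps, comparing offsets to detect a cell written during those steps. This proves property 3. ∎

## D Proof of Lemma 5.1

We prove (2) with $3\delta$ in place of $\delta$, which suffices.

Write $\tau=\tau_s$ and put

$$
a=q(1-\tau),\qquad b=\frac{q\tau}{q-1},\qquad \alpha=s\log a,\qquad\beta=-s\log b.
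$$

Then $0<b<1<a$ and $a+(q-1)b=q$. The equation for $\tau_s$ says that $(1-\varepsilon)a^{-s}/(1-\tau)=\varepsilon b^{-s}/\tau$. Call this common value $\gamma$. Averaging the two expressions, and also their logarithms, with weights $1-\tau$ and $\tau$ gives

$$
\gamma=(1-\varepsilon)2^{-\alpha}+\varepsilon2^{\beta}=2^{-E_0(s)}\ge2^{-A}.
$$

If $a\le q-1$, let $h=\frac12\log\frac{1-\varepsilon}{\varepsilon}$. If $a>q-1$, let $h=\beta$; in this case $ab<1$, so $\alpha<\beta$. In both cases

$$
(1-\varepsilon)2^{-h}+\varepsilon2^{h}\le\gamma.
\tag{3}
$$

### D.1 One Token Can Serve Two Purposes

A *control* consists of a distribution $\pi$ on $\Sigma$ and factors $r(x,y)>0$ satisfying

$$
\sum_x\pi(x)r(x,y)\le1\qquad\text{for every }y.
\tag{4}
$$

Let $\chi(0)=1$, and $\chi(y)=-1$ for $y\ne0$. Put $X(x,y)=r(x,y)^{-s\theta}\,2^{\kappa h\chi(y)}$. The *cost* of the control at $(\theta,\kappa)$ is

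$$
\max_{x:\,\pi(x)>0}\Big[(1-\varepsilon)X(x,x)+\varepsilon\max_yX(x,y)\Big].
$$

It bounds $\mathbb E X(x,Y)$ whenever $Y$ is an $\varepsilon$-faulty version of such a token $x$.

**Lemma D.1.** *For every $(\theta,\kappa)\in[0,1]^2$ with $\theta+\kappa\ge1$, some control has cost at most $\gamma$.*

*Proof.* For $\kappa=1$, take $r\equiv1$, concentrate $\pi$ on token $1$, and use (3).

For $\kappa<1$ it suffices to treat $\theta=1-\kappa$. For larger $\theta$, replace $r$ by $r^{(1-\kappa)/\theta}$. This leaves $X$ unchanged and preserves (4) by Jensen's inequality.

Let $t=\kappa/(1-\kappa)$ and set

$$
(\mu,\omega)=
\begin{cases}
(1,\ 2^{-2th/s}),&a\le q-1,\\
\big((ab)^t,\ (b/a)^t\big),&a>q-1.
\end{cases}
$$

Both numbers lie in $(0,1]$. Define $r(x,y)$ by the following table.

| | $x=y$ | $x\ne y$ |
|---|---|---|
| $y\ne0$ | $a\mu$ | $b\mu\omega$ |
| $y=0$ | $a/\omega$ | $b$ |

If $a\le q-1$, substitution gives

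$$
\log X(x,x)=-(1-\kappa)\alpha-\kappa h,\qquad
\log X(x,y)=(1-\kappa)\beta+\kappa h\quad(y\ne x).
$$

Hölder's inequality and (3) bound the cost by $\gamma$. If $a>q-1$, substitution gives $X(x,x)=2^{-\alpha}$ and $X(x,y)=2^\beta$ for $y\ne x$, so the cost is $\gamma$.

It remains to find $\pi$. Condition (4) reads

$$
\pi(y)\le\frac{1/\mu-b\omega}{a-b\omega}\quad(y\ne0),\qquad
\pi(0)\le\frac{\omega(1-b)}{a-b\omega}.
$$

These bounds are positive, so we only need their sum to be at least $1$. With $m=q-1$ and $\xi=a-m$, this is equivalent to

$$
m(1/\mu-1)\ge\xi(1-\omega).
$$

For $\xi\le0$ this is immediate. For $0<\xi<1$, we have $1/\mu-1\ge t\ln\frac1{ab}$ and $1-\omega\le t\ln\frac ab$. Since $b=(1-\xi)/m$, it suffices to show that

$$
-(m-\xi)\ln(1-\xi)\ge(m+\xi)\ln(1+\xi/m)+2\xi\ln m.
$$

The left side is at least $(m-\xi)(\xi+\xi^2/2)\ge\xi\big(m+\xi(m-3)/2\big)$. The right side is at most $\xi(1+2\ln m+\xi/m)$. For $m\ge4$ we have $m\ge1+2\ln m$ and $(m-3)/2\ge1/m$, which completes the proof. ∎

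The cost of a fixed control is continuous in $(\theta,\kappa)$. By compactness, there is a finite family of controls that contains, for every such pair, one of cost at most $\gamma2^\delta$. Fix this family and a choice for each pair. Let $\Gamma\ge h$ bound $s|\log r(x,y)|$ over the family. Neither the family nor $\Gamma$ depends on $n$.

### D.2 Construction of the Code

Set

$$
K=\frac{2\Gamma^2}{\delta},\qquad U=s\log Q,\qquad J=\Big\lceil\frac Kh\Big\rceil,\qquad
\ell=J+\Big\lceil\frac{U+K}{h}\Big\rceil,\qquad I=\lceil2\log n\rceil,
$$

$$
\lambda=h(\ell+I),\qquad\sigma=h(\ell+2I)+K+\Gamma.
$$

Then $\lambda=U+O(\log n)$, as required, and $\sigma-\lambda=O(\log n)$.

**The tree.** A *room* is a complete binary tree of depth $I$. Each of its leaves is joined to the root of a child room by a *corridor*, a path with $\ell$ edges. Every room has a parent. Fix a room $R_0$ with successive ancestors $R_1,R_2,\dots$.

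A walker starts at the root of $R_0$ and crosses one edge per emitted token, as follows.

- At a vertex of a room, use a fixed surjection from tokens to neighbors.
- At an interior corridor vertex within distance $J$ of the upper end, token $0$ moves down and all other tokens move up.
- At the other interior corridor vertices, token $0$ moves up and all other tokens move down.

A walker outside a room $R$ is *below* $R$ if its path to $R$ enters at a leaf, and *above* $R$ otherwise. Let $d$ be its distance from $R$. It is *far* from $R$ if it is below with $d>J$, or above with $d\ge\ell-J$. If it is outside $R$ and not far, token $y$ changes $d$ by exactly $\chi(y)$.

**Potentials.** Initially the rooms $R_0,R_1,\dots$ are *open*. In a newly open room all $Q$ letters are *waiting*, each with *deficit* $u=U$. The *weight* of a letter is $2^{-u/s}$, initially $1/Q$.

Let $G(x)$ equal $0$ for $x\le0$, equal $x^2/(2K)$ on $[0,K]$, and equal $x-K/2$ for $x\ge K$. Its derivative lies in $[0,1]$ and is $1/K$-Lipschitz. Also $x^+-K\le G(x)\le x^+$. A letter waiting in $R$ has potential

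$$
\Psi=
\begin{cases}
u,&\text{walker in }R,\\
u+G(hd),&\text{walker below }R,\\
u+G(hd-u),&\text{walker above }R.
\end{cases}
$$

Let $(\theta,\kappa)$ be the partial derivatives of the applicable formula with respect to $u$ and $hd$. They equal $(1,0)$, $(1,G')$ or $(1-G',G')$, so Lemma D.1 applies. If the walker is far and $u\le U$, then $\kappa=1$.

**Updates.** Before each token, every open room assigns a token to each of its waiting letters.

If the walker is far, every letter is assigned a fixed token that moves the walker towards the room. The deficits stay unchanged.

Otherwise, group the letters by the control chosen for their $(\theta,\kappa)$. Split each group greedily into parts indexed by the support of $\pi$, so that part $x$ has weight at most $\pi(x)$ times the group's weight, plus $1$. This is possible because each waiting letter has weight at most $1$. Assign token $x$ to part $x$. When $y$ is emitted, update

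$$
u\leftarrow\min\big(U,\ u-s\log r(x,y)\big).
$$

A letter whose deficit becomes negative is *promoted*. It stops waiting, and an unopened child room is opened and labeled with that letter.

There are enough children for this. By (4), one step increases the total weight in a room by $O(1)$: the splitting contributes a constant, and the cap at $U$ contributes at most $1$. Each promotion removes weight greater than $1$. A room therefore has $O(n)<2^I-1$ promotions during the round.

Everything so far is a function of the emitted tokens alone.

**The edit.** Associate with $R_j$ the deletion of $j$ letters. Associate with any other room the edit of its parent, followed by appending its label, or a default letter if it has none. After $n$ tokens, output the edit of the walker's room. If the walker is inside a corridor, use the room at its upper end. This edit deletes at most $n$ letters and appends at most $n$ letters.

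**The encoder.** The encoder begins by tracking the letter $z_{c+1}$ in $R_g$. It always intends the token assigned to the tracked letter. When that letter is promoted, it tracks the next target letter in the newly opened room. If $g\ge n$, the walker stays far below $R_g$ and the encoder always moves it up. Hence the encoder needs only the inputs listed in the lemma.

### D.3 Analysis

Let $p$ count the promotions of tracked letters. Put $\Phi=\Psi-\sigma p$, where $\Psi$ belongs to the currently tracked letter.

**A step.** Let $\Delta u$ be the change in deficit before capping, and let $\Delta d$ be the change in distance. Before any promotion is processed,

$$
\Delta\Psi\le\theta\,\Delta u+\kappa h\,\Delta d+\delta.
\tag{5}
$$

If the walker starts outside the room, this is Taylor's inequality. The argument of $G$ changes by at most $2\Gamma$, and $(2\Gamma)^2/(2K)=\delta$. Entering the room only drops a nonnegative term. If the walker starts inside, leaving adds at most $G(2\Gamma)\le\delta$. Capping cannot increase $\Psi$, because $\Psi$ is nondecreasing in $u$.

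When the walker is not far, $2^{\theta\Delta u+\kappa h\Delta d}=X(x,y)$. When it is far, $\Delta u=0$, $\kappa=1$ and the intended token decreases $d$, so (3) applies. In both cases the conditional expectation of $2^{\Delta\Psi}$ is at most $\gamma2^{2\delta}$.

**A promotion.** Just before a promotion $u\ge-\Gamma$, and so $\Psi\ge hd-K-\Gamma$. Let $d'$ be the distance to the new room, and recall that $U\le h\ell$.

If the walker is not below the new room, the new potential is at most $\max(U,hd')\le hd+h(\ell+2I)$. If it is below, then $d'\le d-\ell$, and the new potential is at most $U+hd'\le hd$. Thus $\Psi$ increases by at most $\sigma$, and $\Phi$ does not increase. Consequently,

$$
\mathbb E\,2^{\Phi_n-\Phi_0}\le\gamma^n2^{2\delta n}.
\tag{6}
$$

**From potential to debt.** Initially $\Phi_0\le U+\lambda g$. Each tracked promotion takes at least $U/\Gamma$ steps, so at the end $p=O(\sqrt n)$.

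Let $\nu$ be the distance, in the tree of rooms, between the output room and the final tracked room. The path between them crosses $\nu$ corridors. It also crosses all but at most one of its intermediate rooms between root and leaf. The walker is within $\ell$ of the output room, so $d\ge(\nu-2)(\ell+I)$. Since $u\ge0$ at the end,

$$
\Phi_n\ge\lambda(\nu-2)-K-\sigma p.
$$

The edit of the tracked room produces the draft $z_1\cdots z_{c+p}$, whose debt is $-c-p$. Adjacent rooms produce drafts whose debts differ by at most $1$. Therefore $Z'-Z\le\nu-p-g$, and

$$
\lambda(Z'-Z)\le\Phi_n-\Phi_0+U+K+2\lambda+(\sigma-\lambda)p
=\Phi_n-\Phi_0+O(\sqrt n\log n).
$$

For large $n$ the last term is at most $\delta n$. Together with (6), this proves the lemma. ∎

## E Proof of Theorem 5.2

Choose $s\in(0,s_*]$ with $E(\rho)=E_0(s)-s\rho$, and choose $\delta>0$ with $3\delta<E(\rho)-\eta$. For the code of Lemma 5.1, let $B$ be the largest integer for which the trace alphabet fits into $Q$ letters. Then $B=(1-o(1))\log Q$. Fix $n$ so large that

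$$
\frac{\lambda\rho}{B-1}\le s\rho+\delta.
$$

Put $S=\lfloor\rho k\rfloor$, $N=\lfloor k/n\rfloor-1$ and $j_0=\lceil k/n\rceil$. Let $z$ be the trace of $M$ on $x$.

### E.1 An Ideal Process

Start with an empty draft and run the code round after round, giving the encoder its true inputs. Let $c_j,g_j,Z_j$ be the values after round $j$.

Run the first $j_0$ rounds without faults, and use their last $k$ tokens as the prompt. These rounds involve at most $k+n$ target letters. For large $k$, all of them lie in the waiting phase.

For $j\ge j_0$, let $\mathcal G_j$ be the event $c_j-c_{j-N}\ge L$. To bound its complement, let $i\le j-N$ be the last index with $g_i\le n$. It exists because $g_0=0$.

A round that ends with $g>n$ has not removed all the incorrect letters present at its start, so it leaves $c$ unchanged. Hence $c_{j-N}=c_i$. If $\mathcal G_j$ fails, it follows that $Z_j-Z_i>-L-n$.

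Apply (2) iteratively, use Markov's inequality, and sum over the possible values of $i$. For every $\varepsilon$-faulty continuation,

$$
\Pr(\mathcal G_j\text{ fails})
\le2^{\lambda(L+n)}\sum_{r\ge N}2^{-rn(E_0(s)-\delta)}
=O\big(2^{-k(E(\rho)-2\delta)}\big).
\tag{7}
$$

For large $k$, all these events up to time $2^{\eta k}$ therefore hold with probability at least $1-2^{-\delta k}$.

### E.2 The Transformer Follows the Ideal Process

Suppose that $j$ rounds are complete. The window contains at least the last $N$ complete rounds and the emitted part of the current one. Time indices modulo $n$ identify their boundaries.

Apply the edits of all complete rounds in the window to an empty draft, and call the result the *local draft*. It equals the true draft with its first $H$ letters removed, where $H$ is the smallest length of the true draft during these rounds, including between deletions and appends.

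On $\mathcal G_j$ we have $H\le c_{j-N}$. Otherwise the first incorrect letter after round $j-N$ would have survived, forcing $c_j=c_{j-N}$. The local draft therefore consists of at least $L$ consecutive target letters ending at $z_{c_j}$, followed by the $g_j$ remaining letters.

On the local draft, flag index $l+1$ if $(B-1)l\ge S$ and its letter differs from the prediction of Lemma 4.4(3) at index $l$. On $\mathcal G_j$, the first flag marks exactly the first incorrect letter, and there is no flag if $g_j=0$. Counting the indices with no flag at or before them locates $z_{c_j}$. This gives $g_j$, the state in $z_{c_j}$, and the letters $z_{c_j+1},\dots,z_{c_j+n}$.

These are tally operations on the local draft. The edit map and the encoder are finite tables. By Lemmas 4.3 and 4.2, one fixed Transformer computes the resulting token and state. On $\mathcal G_j$, its intended tokens agree with those of the ideal encoder throughout round $j+1$.

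Now take any $\varepsilon$-faulty run of this Transformer. Follow it until the first $j$ at which $\mathcal G_j$ fails, and continue from there with the ideal encoder and no faults. The resulting process is an $\varepsilon$-faulty ideal process. Hence (7) bounds the probability of that first failure.

Let $\mathrm{Dec}_t$ return the configuration determined by the letters before the first flag. If no failure occurs, this is the configuration at trace index $c_j$, and

$$
c_j\ge L\Big\lfloor\frac{j-j_0}{N}\Big\rfloor\ge L\Big(\frac tk-2\Big).
$$

Since $L=\Theta(k)$ and the waiting phase has length $O(k)$, the machine has taken at least $v't-c'k$ steps, for constants $v'>0$ and $c'\ge1$. The step count is nonnegative, so it is also at least $(v'/c')t-k$. ∎

## F Proof of Theorem 5.3

For a function $f$ on $\Sigma^k$, extend it to shorter strings by

$$
f(w)=(1-\varepsilon)\min_yf(wy)+\varepsilon\max_yf(wy),
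\tag{8}
$$

and write $\langle f\rangle$ for its value at the empty string. This operation is monotone and commutes with increasing affine maps.

### F.1 Loss during One Window

Let $\Delta$ assign at most one input to each string in $\Sigma^k$, and let $f_x=\mathbf 1[\Delta\ne x]$. Let $p_k$ be the minimum over $\Delta$ of $2^{-S}\sum_x\langle f_x\rangle$. Write $k=k_1+k_2$ with $k_2$ even.

**The last $k_2$ tokens.** Take $x\ne x'$. At a string $w$, let $y$ and $y'$ be the minimizers in (8) for $f_x$ and $f_{x'}$. Then

$$
f_x(w)\ge(1-\varepsilon)f_x(wy)+\varepsilon f_x(wy'),\qquad
f_{x'}(w)\ge\varepsilon f_{x'}(wy)+(1-\varepsilon)f_{x'}(wy').
$$

These inequalities also hold if $y=y'$. Unroll both along the same binary tree of choices. At its leaves $f_x+f_{x'}\ge1$. Keeping only the paths that make each choice $k_2/2$ times gives, for $|w|=k_1$,

$$
f_x(w)+f_{x'}(w)\ge\binom{k_2}{k_2/2}\big(\varepsilon(1-\varepsilon)\big)^{k_2/2}
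\ge\frac{2^{-Ak_2}}{k_2+1}=:2\psi.
$$

Thus each $w\in\Sigma^{k_1}$ has at most one input $x$ with $f_x(w)<\psi$.

**The first $k_1$ tokens.** In (8), bound the maximum from below by the average over the $q-1$ tokens other than the minimizer. For each $x$, the paths that depart from the minimizer exactly $j$ times reach $N_j=\binom{k_1}{j}(q-1)^j$ distinct strings. At most $q^{k_1}$ pairs $(x,w)$ satisfy $f_x(w)<\psi$. Therefore

$$
p_k\ge\psi\,\big(N_j-q^{k_1}2^{-S}\big)\Big(\frac{\varepsilon}{q-1}\Big)^j(1-\varepsilon)^{k_1-j}.
\tag{9}
$$

Take $k_1=\theta k+O(1)$ and $j=\tau k_1+O(1)$. Then $N_j=2^{k_1(\log q-C(\tau))+o(k)}$. If $\theta C(\tau)<\rho$, the subtracted term is negligible, and

$$
p_k\ge2^{-k(\theta D(\tau)+(1-\theta)A+o(1))}.
$$

For $\rho_*\le\rho<C(\varepsilon)$, take $\theta=1$ and let $\tau$ decrease to the solution of $C(\tau)=\rho$. For $\rho<\rho_*$, take $\theta=\rho/\rho_*$, let $\tau$ decrease to $\tau_{s_*}$, and use $D(\tau_{s_*})=A-s_*\rho_*$. In both cases

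$$
p_k\ge2^{-k(E(\rho)+o(1))}.
\tag{10}
$$

**Above capacity.** If $\rho>C(\varepsilon)$, choose $0<\tau<\varepsilon$ with $C(\tau)<\rho$. Use the same averaging over all $k$ tokens. Paths with fewer than $\tau k$ departures have total weight $o(1)$. Every other path has weight at most

$$
\Big(\frac{\varepsilon}{q-1}\Big)^{\tau k}(1-\varepsilon)^{(1-\tau)k}\le q^{-k}2^{kC(\tau)}.
$$

Each string is assigned to at most one input. Hence $1-p_k\le o(1)+2^{kC(\tau)-S}$, and $p_k\to1$.

### F.2 Loss Accumulates across Windows

Since $M$ is lossless, a correct readout at time $T$ identifies $x$. Let $V_t(w,x)$ be the largest probability of failing to identify $x$ at time $T$, over all $\varepsilon$-faulty continuations from $W_t=w$. Write $w\circ y$ for the shifted window. Then

$$
V_t(w,x)=(1-\varepsilon)V_{t+1}\big(w\circ F_{t+1}(w),x\big)+\varepsilon\max_yV_{t+1}(w\circ y,x).
$$

Put $m_t(x)=\min_wV_t(w,x)$. This quantity is nonincreasing in $t$, and $m_0(x)\le1/3$ by assumption.

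The continuation without faults is admissible and identifies at most one input. Thus, for each window $w$, we have $V_{t+k}(w,x)=1$ for all inputs except at most one, which we call $\Delta(w)$. It follows that

$$
V_{t+k}(w,x)\ge m_{t+k}(x)+\tfrac23\,\mathbf 1[\Delta(w)\ne x].
$$

After $k$ steps, the window consists entirely of new tokens. Comparing the recursion for $V$ with (8) therefore gives $m_t(x)\ge\langle V_{t+k}(\cdot,x)\rangle$. Averaging over inputs,

$$
2^{-S}\sum_xm_t(x)\ge2^{-S}\sum_xm_{t+k}(x)+\tfrac23\,p_k.
$$

Summing over consecutive windows yields $\lfloor T/k\rfloor\,p_k\le1/2$. Part 1 follows from (10), and part 2 from $p_k\to1$. ∎

## G Proof of Theorem 6.1

### G.1 Achievability

For any $s>0$, put $e(s)=(1-\zeta)E_0(s)+s\zeta\log q$. We construct a round that never creates an incorrect letter and that, from a correct draft, satisfies (2) with $e(s)$ in place of $E_0(s)$.

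Let $n$ be a large multiple of the hint period. Define $Q,U,a,b$ as in Appendix D. The identity $(1-\varepsilon)a^{-s}+\varepsilon b^{-s}=2^{-E_0(s)}$ proved there holds for every $s>0$. Put $\Gamma=s\log q$ and $\lambda=U+\Gamma$.

Use rooms, deficits, promotions and the tracking encoder as before, but with no walker and with only $R_0$ initially open. During the first $n-\lceil n^{2/3}\rceil$ steps, every open room splits its letters according to the uniform distribution $\pi$ and uses the following factors.

- At an ordinary step, $r(x,x)=a$, and $r(x,y)=b$ for $y\ne x$.
- At a hint, $r(x,x)=q$, and $r(x,y)=0$ for $y\ne x$. A zero factor resets the deficit to $U$.

Both choices satisfy (4), so each room has $O(n)$ promotions. A deficit decreases by at most $\Gamma$ per step, so there are $p=O(\sqrt n)$ tracked promotions.

The path to the tracked room can therefore be described in $O(\sqrt n\log n)$ bits. Send this description in the hints among the last $\lceil n^{2/3}\rceil$ positions. The edit appends the labels along the path, so $Z'-Z=-p$.

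Let $\Phi=u-\lambda p$ for the tracked letter. Promotions do not increase $\Phi$. The conditional expectation of $2^{\Delta\Phi}$ is at most $2^{-E_0(s)}$ at an ordinary step and at most $q^{-s}$ at a hint. Also $-\lambda p\le\Phi_{\mathrm{end}}-\Phi_0+U$. Hence

$$
\mathbb E\,2^{\lambda(Z'-Z)}\le2^{-ne(s)+o(n)}.
$$

Appendix E now applies, with $g_j=0$ throughout. It gives every $\eta$ with $0<\eta<e(s)-s\rho$.

In case 1, choose $s$ with $C_\zeta(\tau_s)=\rho$. Then $e(s)-s\rho=E_\zeta(\rho)$. In case 2, $e(s)-s\rho\to\infty$ as $s\to\infty$.

### G.2 Converse and the Sparse Limit

In Appendix F, replace $\varepsilon$ by $0$ at hint times. Every window has $k'=(1-\zeta)k+O(1)$ ordinary positions. Take $k_2=0$, and count only paths that depart from the minimizer at ordinary positions. Inequality (9) becomes

$$
p_k\ge\tfrac12\Big(\binom{k'}{j}(q-1)^j-q^k2^{-S}\Big)
\Big(\frac{\varepsilon}{q-1}\Big)^j(1-\varepsilon)^{k'-j}.
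$$

For $j=\tau k'+O(1)$ with $C_\zeta(\tau)<\rho$, this is at least $2^{-k((1-\zeta)D(\tau)+o(1))}$, uniformly over the position of the window. Letting $C_\zeta(\tau)$ increase to $\rho$ and applying Appendix F.2 gives the converse in case 1.

In case 3, choose $0<\tau<\varepsilon$ with $C_\zeta(\tau)<\rho$. The estimate above capacity gives $1-p_k\le o(1)+O(2^{kC_\zeta(\tau)-S})$. Thus $p_k\to1$, and $T<k$.

Finally, as $\zeta\to0$ we have $E_\zeta(\rho)\to D(\tau)$, where $C(\tau)=\rho$. For $\rho\ge\rho_*$ this equals $E(\rho)$. For $\rho<\rho_*$ we have $\tau\ne\tau_{s_*}$, so uniqueness of the minimizer gives $D(\tau)+s_*\rho>E_0(s_*)=A$. Hence $D(\tau)>E(\rho)$. ∎
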